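# Quantum Information Bottleneck with Binary Labels: Classical Embeddings of Unrestricted Size Are Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum information bottleneck selects an embedding of classical data $X$ into quantum states $Q$ by trading the retained information $I(X{:}Q)$ against the information $I(C{:}Q)$ about the class. How far can this tradeoff be improved with more qubits or better circuits? Here we answer this question exactly for binary classification. For finitely many inputs, with any distribution, we turn each finite-dimensional quantum embedding into an explicit random number in $[0,1]$ that has the same information about the input and at least as much about the class. Hence the quantum and classical bottleneck curves coincide when the size of the representation is unrestricted, and this equality extends to continuous inputs. For finitely many inputs and tradeoff parameter $\beta>1$, we also show that every embedding that attains the optimum consists of commuting states. Outside one explicit exceptional case, almost all the information in a nearly optimal embedding can be read with a single measurement, uniformly in the dimension. Finally, we apply these results to two Gaussian classes, to source coding with a quantum helper, and to trace inequalities.

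## I. Introduction

Many quantum classifiers begin by mapping a classical input $x$ to a quantum state $\rho(x)$ [1,2]. Banchi, Pereira and Pirandola [3] related the accuracy of such a classifier to the information that the state carries about the class, and its generalization error to the information that it carries about the input. Following the classical information bottleneck (IB) principle [4], they proposed to choose the embedding by minimizing

$$
\mathcal L(Q)=I(X{:}Q)-\beta I(C{:}Q). \tag{1}
$$

They derived self-consistent equations for this problem and introduced a variational method, and they tested both with one qubit on binary tasks. The Lagrangian is not convex, and one can always add qubits. This raises a question: *How low can the Lagrangian be over all quantum embeddings, and does noncommutativity help to reach that value?*

Versions of this question predate Ref. [3]. Beigi and Gohari [5] asked whether conditioning on a quantum system produces pairs of conditional entropies $(H(X|Q),H(C|Q))$ that classical conditioning cannot. Grimsmo and Still [6] argued that classical encodings are optimal for classical data. Hayashi and Yang [7] contested that claim, with tasks having more than two classes for which a quantum memory beats a classical memory of the same dimension. Their examples do not decide the comparison with a classical memory of unrestricted size.

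Exact results are available when the *input* is binary. In that case Ref. [5] showed that a qubit gives no advantage, and Stav [8] covered all dimensions. For a general difference of two mutual informations, however, Ref. [8] shows that three inputs already give a quantum advantage, and that the dimension needed is not bounded in terms of the number of inputs. For quantum inputs, even a binary label does not guarantee a small representation [9]. We are not aware of a proof that determines the optimum of Eq. (1) for all binary *labels*, where the number of inputs is arbitrary.

Here we give such a proof. In Sec. II we fix the notation and recall a link between entropy and hypothesis testing. In Sec. III we construct a classical surrogate for any quantum embedding and obtain a lower bound on Eq. (1) that holds in every finite dimension and is attained. In Sec. IV we show that noncommuting embeddings never attain it when $\beta>1$, and we give a robust version of this statement. In Sec. V we consider two applications, and we conclude in Sec. VI. The proofs of the theorems, and a trace inequality that follows from them, are in the appendices.

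## II. Quantum vs Classical Embeddings

A task is a distribution $P(c,x)$ over finitely many classes. Unless we say otherwise, the inputs are $x\in\{1,\dots,n\}$, with $P(x)>0$. All Hilbert spaces are finite dimensional, with no bound on the dimension, and logarithms are natural. For an embedding $x\mapsto\rho(x)$ we write

$$
\omega_x=P(x)\rho(x),\qquad \bar\rho=\sum_x\omega_x,\qquad \rho_c=\sum_xP(x|c)\rho(x).
$$

Information quantities refer to the state $\sum_{c,x}P(c,x)\,|cx\rangle\langle cx|\otimes\rho(x)$. We use $S(A)=-\operatorname{Tr}A\log A$ also for unnormalized $A\ge0$, so that

$$
H(X|Q)=\sum_xS(\omega_x)-S(\bar\rho),\qquad I(C{:}Q)=\sum_cP(c)D(\rho_c\|\bar\rho), \tag{2}
$$

where $D$ is the relative entropy. The binary entropy is $h$.

A *classical embedding* is a random variable $Z$ generated from $X$ alone. Those with finitely many values are equivalent to embeddings whose states commute. The quantum bottleneck curve is

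$$
\mathcal F_{\rm q}(R)=\sup\{I(C{:}Q):\ I(X{:}Q)\le R\},
$$

and $\mathcal F_{\rm cl}(R)$ is the same supremum over classical embeddings. We call $\mathcal L^*$ the minimum of Eq. (1) over classical embeddings.

We say that a task is *monotone* if the inputs can be ordered so that each function $x\mapsto P(c|x)$ is either nondecreasing or nonincreasing. Every binary task is monotone: it is enough to sort the inputs by

$$
\eta_x=P(C=1|x).
$$

One might try to obtain a good classical embedding by measuring $Q$. This lowers $I(X{:}Q)$, but in general it also lowers $I(C{:}Q)$, since the Holevo information of noncommuting states is not accessible. We use instead Frenkel's formula [10], in the form given in Corollary 2.3 of Ref. [11]. For any two states,

$$
D(\rho\|\sigma)=\int_1^\infty\left[\frac{\operatorname{Tr}(\rho-\gamma\sigma)_+}{\gamma}+\frac{\operatorname{Tr}(\sigma-\gamma\rho)_+}{\gamma^2}\right]d\gamma. \tag{3}
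$$

Here $K_+$ is the positive part of $K$, and $\operatorname{Tr}K_+=\max_{0\le\Pi\le\mathbb 1}\operatorname{Tr}\Pi K$. The relative entropy is thus determined by a family of Helstrom tests. These tests are generally incompatible, but we will see that one classical variable can match all of them at no extra cost in information.

## III. Classical Bounds for Quantum Embeddings

### A. The classical surrogate

Our main result is proved in Appendix A.

**Theorem 1.** *For every distribution $P(x)$ on the ordered inputs $1,\dots,n$ and every embedding $\rho(x)$, there is a classical embedding $Z$, uniformly distributed on $[0,1]$, with the following properties.*

*(i) $I(X{:}Z)=I(X{:}Q)$.*

*(ii) For every $0\le\Pi\le\mathbb 1$ and every $j$,*

$$
\sum_{x\ge j}\operatorname{Tr}\Pi\omega_x\le\Pr[X\ge j,\ Z>z],\qquad z=1-\operatorname{Tr}\Pi\bar\rho. \tag{4}
$$

*(iii) $D(P_{Z|c}\|P_Z)\ge D(\rho_c\|\bar\rho)$ for every class $c$ of positive probability such that $P(c|x)$ is monotone in $x$. In particular, $I(C{:}Z)\ge I(C{:}Q)$ for every task that is monotone in the given order.*

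We call $Z$ the *surrogate* of $Q$. Property (ii) says that any quantum test favours large inputs no more than the threshold test on $Z$ that accepts equally often.

To construct $Z$, we identify $X$ through the questions "is $X>1$?", "is $X>2$?", and so on. Each question involves only two operators, and a pair of operators has an exact classical model. Any way of joining these models preserves $I(X{:}Q)$, by the chain rule. We join them so that a larger $Z$ makes every answer more likely to be "yes".

The model for a single pair is known [8,11,12], and we rederive it in Lemma 1. Chaining optimal tests is also a familiar idea, for instance in group privacy [13]. The new step is to join the models along the chain rule, so that (i) and (ii) hold together.

### B. The bottleneck curve

**Theorem 2.** *Consider a monotone task with $n$ inputs, for example any binary task. For every quantum embedding there is a classical embedding $Z$ with at most $n+1$ values such that $I(X{:}Z)=I(X{:}Q)$ and $I(C{:}Z)\ge I(C{:}Q)$. Hence, for all $R,\beta\ge0$ and all $Q$,*

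$$
\mathcal F_{\rm q}(R)=\mathcal F_{\rm cl}(R),\qquad \mathcal L(Q)\ge\mathcal L^*, \tag{5}
$$

*and $\mathcal L^*$ is attained by diagonal states of dimension $n$.*

*For binary tasks, the equality of the curves also holds for an arbitrary input space and measurable embeddings.*

For binary labels, Theorem 2 settles the bottleneck side of the question in Ref. [5]: the least $H(C|Q)$ at a given $H(X|Q)$ is attained classically. It also proves the assertion of Ref. [6] for these tasks, when the alphabet is unrestricted.

## IV. Properties of Optimal Embeddings

Theorem 2 leaves open whether noncommuting embeddings can tie with classical ones. In Appendix B we show that they cannot.

**Theorem 3.** *Consider a binary task with finitely many inputs, and let $\beta>1$. If $\mathcal L(Q)=\mathcal L^*$, then all the states $\rho(x)$ commute.*

A numerical optimizer reaches the minimum only approximately, so it is useful to have a robust statement. We call a binary task *binomial at $\beta$* if $\beta$ is an integer and the set of values of $\eta_x$ is exactly $\{0,1/\beta,\dots,1\}$.

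**Theorem 4.** *Consider a binary task with finitely many inputs that is not binomial at $\beta>1$. For every $\delta>0$ there is an $\epsilon>0$, depending only on $P$, $\beta$ and $\delta$, with the following property. Every embedding with $\mathcal L(Q)\le\mathcal L^*+\epsilon$ admits a measurement on one copy of $Q$ whose outcome $J$ satisfies*

$$
I(X{:}J)\ge I(X{:}Q)-\delta,\qquad I(C{:}J)\ge I(C{:}Q)-\delta.
$$

We now discuss some consequences and limits of these results.

*Pure-state embeddings miss the optimum for noisy labels:* Ref. [3] considers both mixed and pure embeddings, and its variational experiments use pure ones. In the setting of Theorem 3, suppose that $0<\eta_x<1$ for all $x$. An optimal pure embedding would consist of equal or orthogonal states, so it would be a partition of the inputs. By Eq. (B2), every posterior of an optimal classical embedding has full support, so the partition has one cell. Thus, whenever $\mathcal L^*<0$, no pure embedding of any dimension attains $\mathcal L^*$.

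*The surrogate works for every loss function:* For a binary task, let $J$ be the outcome of any measurement on $Q$. By Eq. (B3), the posterior $\Pr[C=1|Z]$ dominates $\Pr[C=1|J]$ in convex order. For a bounded loss, the minimum risk is the mean of a concave function of this posterior. The same $Z$ therefore does at least as well as the best measurement for every such loss.

*Theorem 3 needs both $\beta>1$ and two classes:* If $C=X$ is a bit and $\beta=1$, every embedding has $\mathcal L=0$. If $C$ equals the bit $X$ except for an erasure with probability $e\in(0,1)$, then $I(C{:}Q)=(1-e)I(X{:}Q)$. In this task with three classes, every embedding is optimal at $\beta=1/(1-e)$.

*With $N_C$ classes, the saving is at most a factor $N_C$:* For an arbitrary task, build a surrogate $Z_c$ for each class, sorting the inputs by $P(c|x)$. Draw the $Z_c$ independently given $X$, and let $Z$ be their list. Subadditivity gives $I(X{:}Z)\le N_C\,I(X{:}Q)$. Theorem 1(iii) and data processing give $I(C{:}Z)\ge I(C{:}Q)$.

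## V. Applications

### A. Two Gaussian classes

In Ref. [3] the IB equations were solved numerically, with one qubit, for two equiprobable Gaussian classes with means $\pm10$ and standard deviation $7$. The embedding was found to be nearly constant for small $\beta$. We can locate the transition exactly, for any number of qubits.

Let $\theta=2\eta_X-1=\tanh(10X/49)$ and $v=\mathbb E\,\theta^2$. The law of $\theta$ is symmetric, and $v\ge(\mathbb E|\theta|)^2=(1-2R^{\rm Bayes})^2>1/2$, since the Bayes risk is below $8\%$. For all real $k$,

$$
\log\mathbb E\,e^{k\theta}\le\log(1-v+v\cosh k)\le v^{-1}\log\cosh(vk). \tag{6}
$$

The first inequality follows from $\theta^{2j}\le\theta^2$ for $j\ge1$. In the second, both sides are even and vanish at $k=0$. For $k>0$, comparing their derivatives reduces to $v\sinh((1-v)k)\le(1-v)\sinh(vk)$, which holds because $v\ge1-v$.

By Eq. (6) and the Gibbs variational principle, a posterior $r$ under which $\theta$ has mean $m$ satisfies

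$$
D(r\|P_X)\ge\sup_k\left[km-v^{-1}\log\cosh(vk)\right]=v^{-1}\left[\log2-h\!\left(\tfrac{1+m}2\right)\right].
$$

Averaging over posteriors gives $I(C{:}Z)\le v\,I(X{:}Z)$ for classical embeddings. By Theorem 2,

$$
I(C{:}Q)\le v\,I(X{:}Q)
$$

in every dimension. Conversely, the channel $\Pr[Z=\pm1|x]=(1\pm s\theta)/2$ has $\mathcal L=s^2v(1-\beta v)/2+O(s^4)$. The constant embedding is therefore optimal among all quantum embeddings if and only if $\beta\le1/v\approx1.29$.

### B. Source coding with a quantum helper

Consider $N$ independent pairs $(C_i,X_i)$ from a monotone task. A receiver must recover $C^N$ from a classical description at rate $R_C$, and a helper who sees $X^N$ sends a further message at rate $R$. For a classical helper, the achievable rates are those with $R_C\ge H(C)-\mathcal F_{\rm cl}(R)$ [14].

Now let the helper send either a quantum system of dimension $e^{NR}$ without shared entanglement, or a classical message with $e^{NR}$ values and any amount of shared entanglement. In both cases the system $B$ that the receiver obtains in this way satisfies $I(X^N{:}B)\le NR$.

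We use the standard identification $Q_i=(B,X^{i-1})$, which is an embedding of $X_i$. The chain rule gives $\sum_iI(X_i{:}Q_i)=I(X^N{:}B)$, and

$$
I(C^N{:}B)=\sum_iI(C_i{:}BC^{i-1})\le\sum_iI(C_i{:}Q_i)\le N\mathcal F_{\rm cl}(R).
$$

The first inequality is data processing. The second uses Theorem 2 and the concavity of $\mathcal F_{\rm cl}$. Fano's inequality then shows that neither kind of quantum helper enlarges the classical rate region.

## VI. Conclusions

We have determined how far the quantum information bottleneck of Ref. [3] can be improved for binary classification. Its optimum over all dimensions is the classical optimum. For finitely many inputs and $\beta>1$, only commuting embeddings attain it.

These results concern the information quantities in Eq. (1). They do not compare a quantum and a classical memory of the same small dimension, nor do they cover the Rényi information in the generalization bound of Ref. [3]. The surrogate also depends on the data distribution, so it does not exclude computational advantages. We leave open whether Eq. (5) holds for tasks with three or more classes that are not monotone.

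## Appendix A: Extended derivation

### 1. A classical model for two operators

Equation (3) also holds for probability measures with a bounded likelihood ratio $u$. This follows by integrating the scalar identity

$$
u\log u-u+1=\int_1^\infty\left[\frac{(u-\gamma)_+}{\gamma}+\frac{(1-\gamma u)_+}{\gamma^2}\right]d\gamma. \tag{A1}
$$

**Lemma 1.** *Let $0\le A\le M$ with $M\ne0$. There is a measure $\mu$ on $[0,1]$, with mass $\operatorname{Tr}M$ and first moment $\operatorname{Tr}A$, such that for all real $a,b$*

$$
\operatorname{Tr}(aA+bM)_+=\int(at+b)_+\,d\mu(t), \tag{A2}
$$

*and*

$$
S(A)+S(M-A)-S(M)=\int h(t)\,d\mu(t). \tag{A3}
$$

*Proof:* The function $G(s)=\operatorname{Tr}(A-sM)_+$ is a maximum of affine functions, hence convex. It equals $\operatorname{Tr}A-s\operatorname{Tr}M$ for $s\le0$ and vanishes for $s\ge1$. Its distributional second derivative $\mu$ is therefore a measure on $[0,1]$ with $G(s)=\int(t-s)_+d\mu(t)$, and with the stated mass and first moment. This gives Eq. (A2) for $a\ge0$. The case $a<0$ follows from $K_+=K+(-K)_+$.

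Both sides of Eq. (A3) are homogeneous of degree one, and both vanish if $A=0$ or $A=M$. We may thus assume that $\operatorname{Tr}M=1$ and $p=\operatorname{Tr}A\in(0,1)$. Then $h(p)$ minus the left-hand side of Eq. (A3) equals

$$
p\,D\!\left(\frac Ap\,\Big\|\,M\right)+(1-p)\,D\!\left(\frac{M-A}{1-p}\,\Big\|\,M\right).
$$

Likewise, $h(p)$ minus the right-hand side equals the same expression with $A$ and $M$ replaced by the measures $t\,d\mu$ and $d\mu$. The two expressions agree by Eqs. (3), (A1) and (A2). $\square$

### 2. Proof of Theorem 1

Let $M_j=\sum_{x\ge j}\omega_x$. For $j<n$, let $\mu_j$ be the measure of Lemma 1 for the pair $M_{j+1}\le M_j$. We define functions $s_j,t_j:[0,1]\to[0,1]$ recursively, starting from $s_1=1$.

Suppose that $\int_0^1s_j=\operatorname{Tr}M_j$. The measure $s_j(z)\,dz$ has no atoms and has the same mass as $\mu_j$. Hence there is a *nondecreasing* function $t_j$ that pushes it forward to $\mu_j$. Explicitly, after normalizing both measures, $t_j$ is the quantile function of the second composed with the distribution function of the first. Set

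$$
s_{j+1}=t_js_j.
$$

Then $\int_0^1s_{j+1}=\int t\,d\mu_j=\operatorname{Tr}M_{j+1}$, so the recursion continues.

Let $Z$ be uniform on $[0,1]$, and define the joint law of $X$ and $Z$ by

$$
\Pr[X\ge j\,|\,Z=z]=s_j(z).
$$

The marginal of $X$ is $P(x)$, so Bayes' rule defines a channel from $X$ to $Z$.

(i) Given $Z=z$ and $X\ge j$, the event $X>j$ has probability $t_j(z)$. The chain rule and Eq. (A3) give

$$
H(X|Z)=\sum_{j<n}\int_0^1h(t_j)\,s_j\,dz=\sum_{j<n}\big[S(M_{j+1})+S(\omega_j)-S(M_j)\big].
$$

Since $M_1=\bar\rho$ and $M_n=\omega_n$, the sum telescopes to $H(X|Q)$ in Eq. (2).

(ii) We must show that $\operatorname{Tr}\Pi M_j\le\int_z^1s_j$. For $j=1$ this is an equality, by the choice of $z$. Assume it for some $j<n$, and put $\tau=t_j(z)\ge0$. Since $t_j$ is nondecreasing, Eq. (A2) gives

$$
\operatorname{Tr}(M_{j+1}-\tau M_j)_+=\int_0^1(t_j-\tau)_+\,s_j=\int_z^1(t_j-\tau)\,s_j.
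$$

Therefore

$$
\operatorname{Tr}\Pi M_{j+1}\le\tau\operatorname{Tr}\Pi M_j+\operatorname{Tr}(M_{j+1}-\tau M_j)_+\le\int_z^1t_js_j=\int_z^1s_{j+1}.
$$

(iii) We first show that every monotone real sequence $y_x$ satisfies

$$
\operatorname{Tr}\Big(\sum_xy_x\omega_x\Big)_+\le\mathbb E\big(\mathbb E[y_X|Z]\big)_+. \tag{A4}
$$

Suppose that $y$ is nondecreasing. Write

$$
\sum_xy_x\omega_x=y_1M_1+\sum_{j\ge2}(y_j-y_{j-1})M_j,
$$

and let $\Pi$ project onto the positive eigenspace of this operator. Apply (ii) to each term. The sign of $y_1$ does not matter, because (ii) is an equality for $j=1$. The left-hand side of Eq. (A4) is then at most $\mathbb E[y_X\mathbf 1_{Z>z}]$, which is at most the right-hand side.

Replacing $y$ by $-y$ subtracts $\mathbb E\,y_X$ from both sides, so Eq. (A4) also holds for nonincreasing $y$.

Now take $y_x=P(c|x)/P(c)-\gamma$ and $y_x=1-\gamma P(c|x)/P(c)$. The corresponding operators are $\rho_c-\gamma\bar\rho$ and $\bar\rho-\gamma\rho_c$. Integrating Eq. (A4) over $\gamma$ as in Eqs. (3) and (A1) proves (iii). $\square$

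### 3. Proof of Theorem 2

We use the support lemma [15]: given $k$ continuous real functions on a probability simplex, any probability measure on the simplex can be replaced by one with at most $k$ atoms without changing their means.

Apply it to the law of the posterior $r_Z=P(\cdot|Z)$ of the surrogate. Preserving $n-1$ input probabilities, $H(X|Z)$ and $H(C|Z)$ takes $n+1$ atoms. Together with Theorem 1, this gives the first claim and Eq. (5). For any classical embedding, preserving only the input probabilities and $\mathcal L$ takes $n$ atoms. The minimum $\mathcal L^*$ is therefore attained with $n$ values, by compactness.

For a binary task on an arbitrary input space, let $X_m=\lfloor m\eta_X\rfloor$. Embed the value $k$ of $X_m$ as $\mathbb E[\rho(X)|X_m=k]$, and call the resulting system $Q_m$. By data processing, $I(X_m{:}Q_m)\le I(X{:}Q)$.

The average state is unchanged. The operator $\mathbb E[\eta_X\rho(X)]$ is replaced by $\mathbb E\big[\mathbb E[\eta_X|X_m]\,\rho(X)\big]$, which differs from it by at most $1/m$ in trace norm. Hence $I(C{:}Q_m)\to I(C{:}Q)$, by continuity of the entropy. Applying the finite case to $(C,X_m)$ and letting $m\to\infty$ proves the last claim. $\square$

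## Appendix B: Optimal and nearly optimal embeddings

Throughout this appendix the task is binary and $\beta>1$. We set $A=\sum_x\eta_x\omega_x$.

### 1. Distance from the optimum

We use the convex-envelope description of the classical problem, due to Witsenhausen and Wyner [16]. For a distribution $r$ on the inputs, let $\psi(r)=\beta h(\eta\cdot r)-H(r)$. Then

$$
\mathcal L(Z)=H(X)-\beta H(C)+\mathbb E\,\psi(r_Z).
$$

The minimum of the last term is the convex envelope of $\psi$ at $P_X$. Since $P_X$ lies in the relative interior of the simplex, there is an $\ell\in\mathbb R^n$ such that

$$
\ell\cdot r\le\psi(r)\ \text{ for all }r,\qquad \mathcal L^*=H(X)-\beta H(C)+\mathbb E\,\ell_X. \tag{B1}
$$

For $0<t<1$, define $F(t)=\sum_xe^{\ell_x}t^{\beta\eta_x}(1-t)^{\beta(1-\eta_x)}$. Let $d$ be the binary relative entropy. The Gibbs variational principle gives

$$
\log F(t)=\max_r\big[\ell\cdot r-\psi(r)-\beta\,d(\eta\cdot r\|t)\big]\le0, \tag{B2}
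$$

and the unique maximizer has full support. In particular, if $0<\eta\cdot r<1$, then $\psi(r)-\ell\cdot r\ge-\log F(\eta\cdot r)$. If also $\psi(r)=\ell\cdot r$, as happens for the posteriors of an optimal classical embedding, then $r$ is that maximizer for $t=\eta\cdot r$.

Set $G_Q(t)=\operatorname{Tr}(A-t\bar\rho)_+$. For a classical embedding $Y$, set $T_Y=\Pr[C=1|Y]$ and

$$
G_Y(t)=\mathbb E(T_Y-t)_+=\max_E\ \mathbb E[(\eta_X-t)\mathbf 1_{Y\in E}].
$$

If $J$ is a measurement outcome and $Z$ is the surrogate, then

$$
G_J\le G_Q\le G_Z. \tag{B3}
$$

The first inequality holds because each event $J\in E$ corresponds to an operator $0\le\Pi\le\mathbb 1$. The second is Eq. (A4).

All these functions have slopes in $[-1,0]$ and agree at $t=0$ and $t=1$. Their differences are therefore 1-Lipschitz and vanish at both ends. Lemma 1 and the identity

$$
h(s)=\int_0^1\frac{s(1-t)-(s-t)_+}{t(1-t)}\,dt
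$$

give

$$
I(C{:}Y)-I(C{:}Q)=\int_0^1\frac{G_Y(t)-G_Q(t)}{t(1-t)}\,dt. \tag{B4}
$$

Combining this with Theorem 1(i) and Eq. (B1), we split the excess Lagrangian into two nonnegative terms:

$$
\mathcal L(Q)-\mathcal L^*=\beta\int_0^1\frac{G_Z-G_Q}{t(1-t)}\,dt+\mathbb E\big[\psi(r_Z)-\ell\cdot r_Z\big]. \tag{B5}
$$

### 2. A commutator bound

Let $\Pi_t$ project onto the positive eigenspace of $A-t\bar\rho$.

**Lemma 2.** *Let $a,\lambda>0$, and suppose that $-\log F\ge\lambda$ on $[t-a,t+a]\subset(0,1)$. If $\mathcal L(Q)\le\mathcal L^*+\epsilon$, then*

$$
\|[\Pi_t,\bar\rho]\|_1\le\frac2a\left(\frac{a\epsilon}\lambda+\sqrt\epsilon\right)^{1/2}. \tag{B6}
$$

*Proof:* Let $g=\max(G_Z-G_Q)$. The Lipschitz property gives $\int_0^1(G_Z-G_Q)\ge g^2$, so Eq. (B5) implies $4g^2\le\epsilon$. Equations (B2) and (B5) also imply $\Pr[|T_Z-t|\le a]\le\epsilon/\lambda$. Hence

$$
\Delta:=G_Q(t+a)+G_Q(t-a)-2G_Q(t)\le\mathbb E\,(a-|T_Z-t|)_++2g\le\frac{a\epsilon}\lambda+\sqrt\epsilon.
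$$

The line $s\mapsto\operatorname{Tr}\Pi_t(A-s\bar\rho)$ lies below $G_Q$ and touches it at $s=t$. Its two gaps at $s=t\pm a$ add up to $\Delta$. With $K=A-(t+a)\bar\rho$ and $U=2\Pi_t-\mathbb 1$, it follows that

$$
\|K\|_1-\operatorname{Tr}UK=2(\operatorname{Tr}K_+-\operatorname{Tr}\Pi_tK)\le2\Delta.
$$

Write $K=W|K|$, where $W$ is a Hermitian unitary that commutes with $K$. Since $K=\sum_x(\eta_x-t-a)\omega_x$, we have $\|K\|_1\le1$. By the Cauchy-Schwarz inequality,

$$
\big\|UK-|K|\big\|_1^2\le\big\|(UW-\mathbb 1)|K|^{1/2}\big\|_2^2\,\|K\|_1\le2\big(\|K\|_1-\operatorname{Tr}UK\big)\le4\Delta.
$$

The adjoint $KU-|K|$ obeys the same bound, so $\|[U,K]\|_1\le4\sqrt\Delta$. Finally, $[U,K]=-2a[\Pi_t,\bar\rho]$. $\square$

### 3. The exceptional case

Put $u_x=\beta\eta_x$, and suppose that $F\equiv1$. Substituting $t=e^w/(1+e^w)$ shows that the entire function $f(w)=\sum_xe^{\ell_x+u_xw}$ equals $(1+e^w)^\beta$ on the real line. Thus $f'/f=\beta e^w/(1+e^w)$, which has residue $\beta$ at $w=i\pi$. This residue is the order of a zero of $f$, so $\beta$ is an integer. By linear independence of exponentials,

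$$
u_x\in\{0,\dots,\beta\},\qquad\sum_{x:\,u_x=k}e^{\ell_x}=\binom\beta k\quad(0\le k\le\beta). \tag{B7}
$$

So $F\equiv1$ is possible only for a task that is binomial at $\beta$. If $F\not\equiv1$, then $\{t:F(t)<1\}$ is open and dense in $(0,1)$, because $F$ is analytic and $F\le1$.

### 4. Proof of Theorem 3

We first show that $A$ and $\bar\rho$ commute. We may work on the support of $\bar\rho$.

Suppose that $F\not\equiv1$. Lemma 2 with $\epsilon=0$ shows that, for a dense set of $t\in(0,1)$, the projector $\Pi_t$ commutes with $\bar\rho$. It then commutes with $A$ as well.

Decompose the space into orthogonal subspaces that are invariant and irreducible under the pair $A,\bar\rho$. Each $\Pi_t$ preserves these subspaces, being a function of $A-t\bar\rho$. For $t$ in the dense set, irreducibility forces $\Pi_t$ to be $0$ or $\mathbb 1$ on each subspace, so $A-t\bar\rho$ is semidefinite there. Two distinct eigenvalues of $\bar\rho^{-1/2}A\bar\rho^{-1/2}$ on one subspace would make $A-t\bar\rho$ indefinite for a whole interval of $t$. Hence $A$ is proportional to $\bar\rho$ on each subspace, and the two commute.

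Suppose now that $F\equiv1$, so that $\beta\ge2$ is an integer and Eq. (B7) holds. Given $X$, let $B=(B_1,\dots,B_\beta)$ be a uniformly random bit string with $u_X$ ones. Each $B_i$ has the same conditional law as $C$, so $H(B_i|Q)=H(C|Q)$. We have

$$
H(X|Q)+\mathbb E\log\binom\beta{u_X}=H(XB|Q)\le H(B|Q)+H(X|B).
$$

Since $B$ determines $u_X$, Eq. (B7) and the Gibbs inequality give $H(X|B)\le\mathbb E\log\binom\beta{u_X}-\mathbb E\,\ell_X$. By Eq. (B1), optimality means that $\beta H(C|Q)=H(X|Q)+\mathbb E\,\ell_X$. Together these relations give

$$
\sum_iH(B_i|Q)\le H(B|Q).
$$

Strong subadditivity then forces $I(B_1{:}B_2|Q)=0$.

By the structure theorem of Hayden, Jozsa, Petz and Winter [17], this equality implies that the space of $Q$ splits as $\bigoplus_jL_j\otimes R_j$, with

$$
\rho_{B_1QB_2}=\bigoplus_j\pi_j\,\sigma_{B_1L_j}\otimes\tau_{R_jB_2}
$$

for some probabilities $\pi_j$ and states $\sigma_{B_1L_j}$, $\tau_{R_jB_2}$. Let $\sigma_j,\tau_j$ be the marginals on $L_j,R_j$, and let $\sigma_j',\tau_j'$ be the unnormalized blocks in which the bit equals $1$. Computing $A$ from $B_1$ and from $B_2$ gives

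$$
A=\bigoplus_j\pi_j\,\sigma_j'\otimes\tau_j=\bigoplus_j\pi_j\,\sigma_j\otimes\tau_j'.
$$

Tracing out $R_j$ yields $\sigma_j'=(\operatorname{Tr}\tau_j')\,\sigma_j$. Again $A$ is proportional to $\bar\rho$ on each block.

In both cases, dephase every $\rho(x)$ in a common eigenbasis of $A$ and $\bar\rho$. This leaves $\bar\rho$ and $I(C{:}Q)$ unchanged. It strictly increases $S(\rho(x))$ unless $\rho(x)$ is already diagonal. Since $\mathcal L$ cannot fall below $\mathcal L^*$, all the $\rho(x)$ are diagonal. $\square$

### 5. Proof of Theorem 4

Here $F\not\equiv1$. Choose $\kappa>0$ so small that

$$
\int_0^1\frac{\min\{2\kappa,t,1-t\}}{t(1-t)}\,dt\le\frac\delta{2\beta},
$$

which is possible by dominated convergence. Choose points $b_1,\dots,b_m\in(0,1)$ with $F(b_i)<1$, such that every point of $[0,1]$ is within $\kappa$ of one of them. Choose $a,\lambda>0$ so that Lemma 2 applies at every $b_i$.

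Let $\xi$ be the right-hand side of Eq. (B6). Take $0<\epsilon\le\delta/2$ so small that $m\xi\le\kappa$. None of these choices depends on the embedding.

Measure $\Pi_{b_1},\dots,\Pi_{b_m}$ in sequence, and let $J$ be the string of outcomes. Let $\mathcal P_i$ be the channel that describes the $i$th measurement when its outcome is ignored. For $K_t=A-t\bar\rho$ with $t\in[0,1]$,

$$
\|\mathcal P_i(K_t)-K_t\|_1=\|[\Pi_{b_i},K_t]\|_1=|b_i-t|\,\|[\Pi_{b_i},\bar\rho]\|_1\le\xi.
$$

Each $\mathcal P_i$ contracts the trace norm, so these errors at most add. Using the event that the $i$th test accepts, we obtain

$$
G_J(b_i)\ge\operatorname{Tr}\big[\Pi_{b_i}\,\mathcal P_{i-1}\cdots\mathcal P_1(K_{b_i})\big]\ge G_Q(b_i)-m\xi.
$$

The Lipschitz property now gives $G_Q-G_J\le\min\{2\kappa,t,1-t\}$ on $[0,1]$. By Eq. (B4), $I(C{:}Q)-I(C{:}J)\le\delta/(2\beta)$. Finally, $\mathcal L(J)\ge\mathcal L^*\ge\mathcal L(Q)-\epsilon$, so

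$$
I(X{:}Q)-I(X{:}J)\le\epsilon+\beta\,[I(C{:}Q)-I(C{:}J)]\le\delta.\qquad\square
$$

## Appendix C: Further inequalities

Through the usual duality between entropy and trace inequalities [18], Theorem 1 lifts a family of scalar inequalities to matrices.

**Theorem 5.** *Let $\beta>0$, and let $q_x>0$ and $u_x\in[0,\beta]$ for $x=1,\dots,n$. Suppose that $\sum_xq_xa^{u_x}b^{\beta-u_x}\le(a+b)^\beta$ for all $a,b>0$. Then, for all positive definite matrices $A$ and $B$,*

$$
\sum_xq_x\operatorname{Tr}e^{u_x\log A+(\beta-u_x)\log B-(\beta-1)\log(A+B)}\le\operatorname{Tr}(A+B). \tag{C1}
$$

When the scalar inequality is the binomial identity, Eq. (C1) follows from the multivariate Golden-Thompson inequality [19]. Theorem 5 allows any real exponents in $[0,\beta]$ and any admissible coefficients.

*Proof:* By homogeneity, assume that $M=A+B$ has unit trace. Call the left-hand side $\Lambda$, and let $\omega_x$ be $q_x/\Lambda$ times the exponential in its $x$th term. This defines an embedding with $P(x)=\operatorname{Tr}\omega_x$. Attach a binary label with $\eta_x=u_x/\beta$, and put $A'=\sum_x\eta_x\omega_x$ and $B'=\bar\rho-A'$.

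Evaluating $\sum_x\operatorname{Tr}\omega_x\log\omega_x$ gives

$$
\log\Lambda=\mathbb E\log q_X+\Big[\sum_xS(\omega_x)+\operatorname{Tr}\bar\rho\log M\Big]+\beta\operatorname{Tr}\big[A'\log A+B'\log B-\bar\rho\log M\big].
$$

The first bracket is at most $H(X|Q)$, because $D(\bar\rho\|M)\ge0$. The last trace is at most $-H(C|Q)$, because $D(A'\oplus B'\|A\oplus B)\ge D(\bar\rho\|M)$. By Theorem 1,

$$
\log\Lambda\le\mathbb E\log q_X+H(X|Z)-\beta H(C|Z).
$$

For each posterior $r$ of $Z$ and each $t\in(0,1)$, the Gibbs variational principle and the hypothesis give

$$
H(r)+\sum_xr_x\log\big[q_xt^{u_x}(1-t)^{\beta-u_x}\big]\le0.
$$

Letting $t\to\eta\cdot r$ yields $H(r)+\sum_xr_x\log q_x-\beta h(\eta\cdot r)\le0$. Averaging over $Z$ proves that $\Lambda\le1$. $\square$
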